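# A Common Optimal Time of Ruin Characterizes the Exponential Lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor in a Black–Scholes market maximizes utility of consumption until ruin or death, while keeping the probability of lifetime ruin at or below a fixed level in $(0,1)$. We consider utility functions that vanish at infinity and whose relative risk aversion stays in a compact subset of $(1,\infty)$. If the lifetime is exponential, all such investors are ruined at the same moment, whatever their utility and wealth. In this note, we prove a converse for an arbitrary lifetime independent of the market: if two power utilities with different risk aversions lead to ruin times with the same distribution, then the lifetime is exponential. For a non-exponential lifetime with a continuous density, we also show that the time of ruin is independent of wealth if and only if utility is a power function.

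## 1. Introduction

Young (2004) found the investment strategy that minimizes the probability of running out of money before death, and Moore and Young (2006) studied that problem under age-dependent mortality. Bayraktar and Young (2008a) used the same probability as a constraint on an investor who maximizes utility of consumption. They assumed an exponential lifetime and reduced the problem, by a Lagrange multiplier, to the one solved by Karatzas et al. (1986).

Their solution has a consequence that they do not point out. Marginal utility follows a geometric Brownian motion started at some $y$, ruin occurs when it reaches some $\bar y$, and the probability of lifetime ruin is $(y/\bar y)^{\rho}$, in which $\rho$ depends only on the market and the hazard rate. Both $y$ and $\bar y$ depend on utility and wealth in a complicated way, but a binding constraint fixes their ratio. Therefore, all investors who are bound by the same tolerance run out of money at the same moment, rich or poor, cautious or bold.

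We ask which laws of mortality have this property. We keep the Black–Scholes market, and we work with utility functions that vanish at infinity and have relative risk aversion in a compact subset of $(1,\infty)$. For these, the constraint always binds. Theorem 3.1 shows that only the exponential law has the property, and that two investors are enough to detect this: if two power utilities with different risk aversions give ruin times with the same *distribution*, for a single tolerance, then the lifetime is exponential. No regularity is assumed, so the law of the lifetime may have atoms, a singular part, or bounded support. Theorem 3.2 treats rich and poor investors with a common utility function. If the lifetime has a continuous density, then wealth is irrelevant to the time of ruin exactly when the lifetime is exponential or the utility is a power.

These statements parallel the separation theorems for portfolios, which require either special preferences (Cass and Stiglitz, 1970) or special distributions (Ross, 1978; Schachermayer et al., 2009). Bayraktar and Young (2008b) prove mutual fund theorems for an investor who minimizes the probability of ruin. We know of no earlier characterization of this kind for the time of ruin.

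Several of our tools are known. The passage from utility maximization to optimal stopping follows Karatzas and Wang (2000). Lemma 3.3 is a version of the representation of Bank and El Karoui (2004), which Chiarolla and Ferrari (2014) used to identify a time-dependent free boundary. To pass from the distribution of a hitting time to its boundary, we use Ekström and Janson (2016). The new steps are a local identity that expresses the hazard rate through the ruin boundary (Lemma 3.4), and a contraction argument that forces a shared boundary to be flat.

We proceed as follows. Section 2.1 states the problem, and Section 2.2 reduces it to the choice of a stopping time. Section 3.1 solves the stopping problem for an arbitrary lifetime. Section 3.2 proves the two theorems with the help of Lemmas 3.4 and 3.5.

## 2. The Ruin Constraint under a General Law of Mortality

In this section, we describe the market, the lifetime, and the investors. We then show that the optimal time of ruin can be found before the optimal strategy is.

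### 2.1. Statement of the Problem

Let $Z$ be a standard Brownian motion with augmented filtration $\{\mathcal F_t\}$, and let $\mu>r>0$ and $\sigma>0$. An investor who consumes at the rate $c_t\ge 0$ and holds the amount $\pi_t$ in the risky asset has wealth
$$dX_t=[rX_t+(\mu-r)\pi_t-c_t]\,dt+\sigma\pi_t\,dZ_t,\qquad X_0=x>0 .$$
Strategies are progressively measurable, with $\int_0^t(c_s+\pi_s^2)\,ds<\infty$ almost surely for all $t$. Set
$$\theta=\frac{\mu-r}{\sigma},\qquad \gamma=\frac{\theta^2}{2},\qquad \eta_t=-(r+\gamma)t-\theta Z_t,\qquad H_t=e^{\eta_t},$$
so that $H$ is the state-price density.

The time of death $\tau_d$ is any $(0,\infty)$-valued random variable independent of $Z$. Let $S(t)=\mathbb P(\tau_d>t)$ and $\omega=\sup\{t:S(t)>0\}$, so that $S=0$ on $[\omega,\infty]$. Let $\tau_0=\inf\{t\ge0:X_t=0\}$. Because nothing after $\omega$ matters, we call $\tau=\tau_0\wedge\omega$ the *time of ruin*.

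Fix a tolerance $\varphi\in(0,1)$, common to all investors. The investor $(U,x)$ maximizes
$$\mathbb E\int_0^{\tau_0\wedge\tau_d}U(c_t)\,dt=\mathbb E\int_0^{\tau}S(t)U(c_t)\,dt
\quad\text{subject to}\quad \mathbb P(\tau_0<\tau_d)=\mathbb E\,S(\tau)\le\varphi .$$

Let $\mathcal U$ be the class of $U\in C^2(0,\infty)$ with $U'>0$, $U''<0$, and $U(\infty)=0$, for which $R(c)=-cU''(c)/U'(c)$ takes its values in a compact subset of $(1,\infty)$. A *power utility* is a positive multiple of $c^{1-R}/(1-R)$ with constant $R>1$. Since $U<0$ and utility stops accruing at ruin, ruin is tempting. This is what makes the constraint bind.

### 2.2. A Sufficient Condition for Optimality

For $U\in\mathcal U$, let $I$ be the inverse of $U'$, and define
$$g(y)=\min_{c>0}\,\bigl(ce^y-U(c)\bigr),\qquad f(t,z)=S(t)\,g\bigl(z-\log S(t)\bigr),$$
with $f(t,z)=0$ for $t\ge\omega$. We have $g'(y)=e^yI(e^y)$ and $g''/g'=1-1/R(I(e^y))$. The last quantity lies in some interval $[q_-,q_+]\subset(0,1)$. Both $g$ and $g'$ vanish at $-\infty$, so integration gives $q_-g\le g'\le q_+g$. It follows that $f$ is non-increasing in $t$, and that
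$$e^{q_-d}f(t,z)\le f(t,z+d)\le e^{q_+d}f(t,z),\qquad d\ge0. \tag{2.1}$$
For $q\in(0,1)$, $\mathbb E\,e^{q\eta_t}=e^{-q(r+(1-q)\gamma)t}$. Hence, $\mathbb E\int_0^\infty f(0,z+\eta_t)\,dt<\infty$, which justifies our uses of dominated convergence. Power utilities correspond exactly to $g(y)=Ce^{qy}$, with $q=1-1/R$.

Let $\mathcal T$ be the set of stopping times $\tau\le\omega$ with $\mathbb E\,S(\tau)\le\varphi$. For $a\in\mathbb R$, define
$$J_a(\tau)=\mathbb E\int_0^\tau f(t,a+\eta_t)\,dt .$$

**Lemma 2.1.** *Suppose that $J_a$ has a unique minimizer $T$ over $\mathcal T$. Let $c^*_t=I(e^aH_t/S(t))$ for $t<T$, and let $x(a)=\mathbb E\int_0^TH_tc^*_t\,dt$. Then, the investor $(U,x(a))$ has an optimal strategy, and every optimal strategy has time of ruin $T$.*

*Proof.* Because $e^aH_tc_t^*=f_z(t,a+\eta_t)$, we have
$$q_-J_a(T)\le e^ax(a)\le q_+J_a(T). \tag{2.2}$$
Also, $J_a(T)>0$ because $\varphi<1$. Thus, $0<x(a)<\infty$.

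Take a strategy that satisfies the constraint, with time of ruin $\tau$. The process $H_tX_t+\int_0^tH_sc_s\,ds$, stopped at $\tau$, is a non-negative local martingale, so $\mathbb E\int_0^\tau H_tc_t\,dt\le x(a)$. By the definition of $g$, we have $S(t)U(c)\le e^aH_tc-f(t,a+\eta_t)$, with equality at $c=c^*_t$. Therefore,
$$\mathbb E\int_0^\tau S(t)U(c_t)\,dt\le e^ax(a)-J_a(\tau)\le e^ax(a)-J_a(T),$$
and the last inequality is strict unless $\tau=T$. By martingale representation, $X_t=H_t^{-1}\mathbb E[\int_{t\wedge T}^TH_sc_s^*\,ds\mid\mathcal F_t]$ is the wealth of an admissible strategy that consumes $c^*$ until $T$. It first vanishes at $T$, and the strategy attains the bound. $\square$

## 3. Main Results

We first show that each investor has a unique optimal time of ruin, which is the first passage of $\eta$ over a deterministic boundary. We then determine when that boundary can be shared.

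### 3.1. Solution of the Stopping Problem

For $0\le t<\omega$, $z\in\mathbb R$, and a penalty $p>0$, define
$$v(t,z,p)=\sup_{\tau\le\omega-t}\mathbb E\left[p\bigl(S(t)-S(t+\tau)\bigr)-\int_0^\tau f(t+s,z+\eta_s)\,ds\right]. \tag{3.1}$$
Any stopping time can be capped at $\omega-t$ without changing its payoff. Define the Gittins-type index
$$\Gamma(t,z)=\inf_\tau\frac{\mathbb E\int_0^\tau f(t+s,z+\eta_s)\,ds}{\mathbb E[S(t)-S(t+\tau)]}\in[0,\infty),$$
in which the infimum is over those $\tau$ with a positive denominator. Then, $v(t,z,p)=0$ if and only if $\Gamma(t,z)\ge p$.

The index inherits the bounds (2.1). Thus, $\Gamma(t,\cdot)$ either vanishes identically or is an increasing homeomorphism of $\mathbb R$ onto $(0,\infty)$. Let
$$T(t,z,p)=\inf\{s\ge0:\Gamma(t+s,z+\eta_s)\ge p\}\wedge(\omega-t).$$

**Lemma 3.1.** *The index $\Gamma$ is upper semicontinuous, and $T(t,z,p)$ is the only optimal stopping time in (3.1).*

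*Proof.* Suppose that $\Gamma(t,z)<p$, so that some $\tau$ has a positive payoff. If $|t'-t|\le\varepsilon$, then the payoff of $\tau+\varepsilon$ from $(t',z')$ is at least
$$p\bigl(S(t')-\mathbb E\,S(t+\tau)\bigr)-\mathbb E\int_0^{\tau+\varepsilon}f(t'+s,z'+\eta_s)\,ds .$$
The function $S$ is lower semicontinuous and has countably many jumps. So, for small $\varepsilon$, this expression is positive for all $(t',z')$ close enough to $(t,z)$. This proves upper semicontinuity.

The reward process in (3.1) is right-continuous on $[0,\infty]$, jumps only upward, and is dominated by an integrable random variable. For such a process, the first time it meets its Snell envelope is the smallest optimal stopping time (El Karoui, 1981; Kobylanski and Quenez, 2012). By the strong Markov property, that time is $T=T(t,z,p)$. Moreover, the part of any optimal time that follows $T$ is optimal from $(t+T,z+\eta_T)$, where $v=0$. It remains to show that only $\tau=0$ is optimal when $v(t,z,p)=0$.

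Suppose instead that an optimal $\tau$ has $\kappa:=\mathbb E\int_0^\tau f(t+s,z+\eta_s)\,ds>0$. By (2.1), its payoff from $(t,z+d)$, with $d<0$, is at least $\kappa(1-e^{q_-d})$. Now, starting from $(t,z)$, wait until time $h$. Stop if $\eta_h\ge0$, and otherwise apply $\tau$ to the shifted path. Because $S$ and $f$ are non-increasing in time, this rule earns at least
$$\kappa\,\mathbb E\bigl(1-e^{q_-\eta_h}\bigr)^+-O(h).$$
The first term is of exact order $\sqrt h$, which contradicts $v(t,z,p)=0$. $\square$

**Lemma 3.2.** *For each $a\in\mathbb R$, there is $p(a)>0$ such that $T_a:=T(0,a,p(a))$ satisfies $\mathbb E\,S(T_a)=\varphi$. The time $T_a$ is the unique minimizer of $J_a$ over $\mathcal T$, and $a\mapsto x(a)$ maps $\mathbb R$ onto $(0,\infty)$.*

*Proof.* Write $T(p)=T(0,a,p)$, which is non-decreasing in $p$. If $p_n\to p$ monotonically, then $T(p_n)$ converges to some stopping time $T'$. Since $v$ is continuous in $p$ and $S$ is lower semicontinuous, $T'$ is optimal for $p$. Thus, $T'=T(p)$. The identity $v(0,a,p)=p(1-\mathbb E\,S(T(p)))-J_a(T(p))$ then shows that $\mathbb E\,S(T(p))$ is continuous in $p$. By (2.1),
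$$T(0,a,pe^{-|d|})\le T(0,a+d,p)\le T(0,a,pe^{|d|}),$$
so both continuity statements hold jointly in $(a,p)$.

Comparing $T(p)$ with $0$ and with $\omega$ gives
$$J_a(T(p))\le p,\qquad p\,\mathbb E\,S(T(p))\le J_a(\omega). \tag{3.2}$$
Hence, $\mathbb E\,S(T(p))$ tends to $1$ as $p\downarrow0$ and to $0$ as $p\uparrow\infty$, and $p(a)$ exists. By Lemma 3.1, any other $\tau\in\mathcal T$ satisfies
$$J_a(\tau)>J_a(T_a)+p(a)\bigl(\varphi-\mathbb E\,S(\tau)\bigr)\ge J_a(T_a).$$

The minimum value $J_a(T_a)$ is positive and, as a function of $a$, obeys the bounds (2.1). By (2.2), $x(a)$ tends to $\infty$ as $a\to-\infty$ and to $0$ as $a\to\infty$. Finally, let $a_n\to a$. By (3.2), the $p(a_n)$ stay in a compact subset of $(0,\infty)$. Any limit point $p$ has $\mathbb E\,S(T(0,a,p))=\varphi$, so $T(0,a,p)=T_a$. Therefore, $x(a_n)\to x(a)$, and $x(\cdot)$ is onto. $\square$

By Lemmas 2.1 and 3.2, every investor has a unique optimal time of ruin, and the times obtained as wealth varies are exactly the $T_a$. We can write
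$$T_a=\inf\{t\geq 0:\eta_t\ge B(t)\}\wedge\omega,\qquad B(t)=\inf\{z:\Gamma(t,a+z)\ge p(a)\}.$$
The *ruin boundary* $B:[0,\omega)\to(-\infty,\infty]$ is lower semicontinuous, and $B(0)>0$ because $\varphi<1$.

*Remark 3.1.* The set $\{B<\infty\}$ is dense in $[0,\omega)$. Indeed, if $\Gamma$ vanished on $[t,t+h]\times\mathbb R$, then $T(t,z,p)\ge h$. This would give $0\le v(t,z,p)\le p-\mathbb E\int_0^hf(t+s,z+\eta_s)\,ds$, which is false for large $z$.

*Remark 3.2.* Ekström and Janson (2016, Theorem 2.5) prove the following. Let $W$ be a standard Brownian motion. Consider lower semicontinuous functions $u:[0,\infty)\to[-\infty,\infty]$ with $u(0)=0$ that remain at $-\infty$ once they take that value. For each distribution on $(0,\infty]$, exactly one such $u$ gives that distribution to $\inf\{t>0:W_t\ge u(t)\}$.

Take $W=-Z$, with $u(t)=(B(t)+(r+\gamma)t)/\theta$ on $(0,\omega)$ and $u=-\infty$ from $\omega$ on. It follows that *two optimal ruin times with the same distribution have the same boundary on $(0,\omega)$*. In particular, they are equal almost surely.

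**Lemma 3.3.** *For $t<\omega$ and $z\in\mathbb R$, with the convention $\sup\emptyset=0$,*
$$\mathbb E\Bigl[\sup_{0\le s<\tau_d-t}\Gamma(t+s,z+\eta_s)\Bigr]=\mathbb E\int_0^\infty f(t+s,z+\eta_s)\,ds .$$

*Proof.* Call the supremum $\Xi$ and the right side $A$. The function
$$m(p)=pS(t)-v(t,z,p)=\min_\tau\mathbb E\left[pS(t+\tau)+\int_0^\tau f(t+s,z+\eta_s)\,ds\right]$$
is concave, with $0\le m(p)\le p\wedge A$. The bound $m\le A$ forces $T(t,z,p)\uparrow\omega-t$ as $p\uparrow\infty$, so $m(\infty)=A$. For almost every $p$, we have $m'(p)=\mathbb P(t+T(t,z,p)<\tau_d)$, and this lies between $\mathbb P(\Xi>p)$ and $\mathbb P(\Xi\ge p)$. Integrate over $p>0$. $\square$

### 3.2. Investors Who Share a Time of Ruin

The next lemma differentiates Lemma 3.3 in time. It assumes no regularity of $S$, and only lower semicontinuity of the boundary.

Let $B:(0,\omega)\to(-\infty,\infty]$ be lower semicontinuous, and set $b=B-\log S$. Write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation given $\tau_d>t$, and let $\lambda=-S'/S$ wherever $S'$ exists. For $t$ with $B(t)<\infty$, define
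$$M_h=\sup_{h\le s<\tau_d-t}\bigl(\eta_s-B(t+s)+B(t)\bigr),\qquad \Delta_h=M_0-M_h,$$
now with $\sup\emptyset=-\infty$. These random variables involve the investor only through $B$.

**Lemma 3.4.** *Suppose that $\Gamma(t,z)=\ell(z-B(t))$ on $(0,\omega)\times\mathbb R$, in which $\ell>0$ obeys the bounds (2.1) and $\ell(-\infty)=0$. Let $L(a)=\int_{-\infty}^a\ell$ and $G(a)=\int_{-\infty}^ag$.*

*(i) For every $t$ with $B(t)<\infty$ and every $a\in\mathbb R$,*
$$\lim_{h\downarrow0}\frac1h\,\mathbb E_t\int_0^{\Delta_h}\ell(a-u)\,du=G(a+b(t)).$$

*(ii) For almost every $t$ with $B(t)<\infty$, the limit $N(t)=\lim_{h\downarrow0}h^{-1}\mathbb E_t[\Delta_h\wedge1;\ \tau_d>t+h]$ exists, and*
$$G(a+b(t))=\lambda(t)L(a)+N(t)\ell(a)\qquad\text{for all }a\in\mathbb R. \tag{3.3}$$

*Proof.* (i) Apply Lemma 3.3 at $(t,a+B(t))$; in particular, $M_0<\infty$ almost surely. Apply it again at $(t+h,a+B(t)+\eta_h)$, average over $\eta_h$, and subtract. We obtain
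$$S(t)\,\mathbb E_t[\ell(a+M_0)-\ell(a+M_h)]=\mathbb E\int_0^hf(t+s,a+B(t)+\eta_s)\,ds .$$
Integrate in $a$ from $-\infty$, and use the right-continuity of $S$, to get
$$\mathbb E_t\int_0^{\Delta_h}\ell(a+M_0-u)\,du=h\,G(a+b(t))+o(h). \tag{3.4}$$

Let $\eta_h^*=\max_{s\le h}|\eta_s|$ and $\varepsilon_h=B(t)-\inf_{[t,t+h]}B$. Lower semicontinuity gives $\varepsilon_h\to0$. If $\Delta_h>0$, then $M_0$ equals the supremum over $s<h$, so
$$0\le M_0\le\varepsilon_h+\eta^*_h\quad\text{on }\{\Delta_h>0\}. \tag{3.5}$$
Let $A_h=\mathbb E_t\int_0^{\Delta_h}\ell(a-u)\,du$. For each $\delta>0$, we have $\mathbb E[e^{\eta_h^*};\eta_h^*>\delta]=o(h)$. By (2.1) and (3.5), the left side of (3.4) therefore lies between $A_h$ and $e^{\varepsilon_h+\delta}A_h+o(h)$. Let $h\downarrow0$ and then $\delta\downarrow0$.

(ii) Almost every $t$ with $B(t)<\infty$ is a point at which $S$ is differentiable and $B$ is approximately continuous. Fix such a $t$, and let $\delta\in(0,1)$. By approximate continuity, there are times $s_h\ge h$ with $s_h-h=o(h)$ and $B(t+s_h)\le B(t)+\delta/4$.

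Take $h$ so small that $s_h\le2h$ and $\varepsilon_h\le\delta/4$. If $\tau_d>t+s_h$ and $\eta^*_{2h}\le\delta/4$, then $M_h\ge-\delta/2$, and (3.5) gives $\Delta_h\le\delta$. Thus,
$$\mathbb P_t(\Delta_h>\delta,\ \tau_d>t+h)\le\mathbb P_t(t+h<\tau_d\le t+s_h)+\mathbb P(\eta^*_{2h}>\delta/4)=o(h).$$

On $\{\tau_d\le t+h\}$, we have $\Delta_h=\infty$, so this event contributes $\lambda(t)L(a)h+o(h)$ to $A_h$. On $\{\Delta_h\le\delta\}$, the integral in $A_h$ lies between $e^{-\delta}\ell(a)\Delta_h$ and $\ell(a)\Delta_h$. With $n_h=h^{-1}\mathbb E_t[\Delta_h\wedge1;\ \tau_d>t+h]$, part (i) now gives
$$e^{-\delta}\ell(a)\limsup_{h\downarrow0}n_h\le G(a+b(t))-\lambda(t)L(a)\le\ell(a)\liminf_{h\downarrow0}n_h .$$
Let $\delta\downarrow0$. $\square$

Next, we compare a boundary with those for constant hazard rates. For $\beta\ge0$, let $\rho(\beta)$ be the larger root of
$$\gamma\rho^2+(\beta-r-\gamma)\rho-\beta=0 .$$
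The left side equals $-r$ at $\rho=1$, and it increases with $\beta$ when $\rho>1$. Hence, $\rho(\beta)>1$, and $\rho(\beta)$ decreases with $\beta$.

**Lemma 3.5.** *Let $g(y)=Ce^{qy}$ with $q\in(0,1)$, and let $S(t)=\exp(-\int_0^t\lambda)$ with $\lambda$ bounded. Define $b(t)=\inf\{y:\Gamma(t,y+\log S(t))\ge1\}$ and $K(\beta)=\beta+q\gamma\rho(\beta)$ for $\beta\geq 0$.*

*(i) If $\lambda\le\beta$ almost everywhere, then $g(b(t))\le K(\beta)$ for all $t$.*

*(ii) If $\lambda\ge\beta$ almost everywhere, then $g(b(t))\ge K(\beta)$ for all $t$.*

*Proof.* Write $\rho=\rho(\beta)$, and define $\hat b$ by $g(\hat b)=K(\beta)$. Let $w=0$ on $[\hat b,\infty)$, and let
$$w(y)=1-\frac{\rho e^{q(y-\hat b)}-qe^{\rho(y-\hat b)}}{\rho-q},\qquad y<\hat b .$$
Then, $w$ is $C^1$, and $w$, $w'$, and $w''$ are bounded. For $y<\hat b$, direct calculation gives $w>0$,
$$\gamma w''+(\beta-r-\gamma)w'-\beta w+\beta-g=0,$$
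and
$$w'-w+1=\frac{\rho(1-q)e^{q(y-\hat b)}+q(\rho-1)e^{\rho(y-\hat b)}}{\rho-q}>0 .$$

Take $p=1$ and $z=y+\log S(t)$ in (3.1), and set $y_s=z+\eta_s-\log S(t+s)$. The payoff of a bounded stopping time $\tau$ is $\mathbb E\int_0^\tau S(t+s)(\lambda(t+s)-g(y_s))\,ds$. By Itô's formula, it equals
$$S(t)w(y)-\mathbb E[S(t+\tau)w(y_\tau)]+\mathbb E\int_0^\tau S(t+s)D_s\,ds,$$
in which
$$D_s=\bigl(\beta-g(y_s)\bigr)\mathbf 1_{\{y_s>\hat b\}}+\bigl(\lambda(t+s)-\beta\bigr)(w'-w+1)(y_s).$$

In case (i), $D\le0$, so $v\le S(t)w(y)$. Thus, $v=0$ at $y=\hat b$, and $b(t)\le\hat b$.

In case (ii), take $y<\hat b$, and stop when $y_s$ reaches $\hat b$ or at time $n$, whichever comes first. Until then, $D\ge0$. Letting $n\to\infty$ gives $v\ge S(t)w(y)>0$. Thus, $b(t)\ge\hat b$. $\square$

**Theorem 3.1.** *Fix $\varphi\in(0,1)$, and let $\tau_d$ be any $(0,\infty)$-valued lifetime independent of $Z$. The following are equivalent.*

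*(a) The lifetime $\tau_d$ is exponentially distributed.*

*(b) All investors $(U,x)$, with $U\in\mathcal U$ and $x>0$, have the same optimal time of ruin.*

*(c) There are two investors with power utilities, with risk aversions $1<R_1<R_2$, whose optimal times of ruin have the same distribution.*

*If these hold and $\beta$ is the hazard rate, then the common time of ruin is*
$$\inf\bigl\{t\ge0:\ e^{\beta t}H_t\ge\varphi^{-1/\rho(\beta)}\bigr\}.$$

*Proof.* If $S(t)=e^{-\beta t}$, then $\Gamma(t,z)=\Gamma(0,z+\beta t)$. Thus, $B(t)=B(0)-\beta t$, which is finite by Remark 3.1. The process $\exp(-\beta t+\rho(\beta)(\eta_t+\beta t))$ is a martingale, so $\varphi=\mathbb E\,e^{-\beta T_a}=e^{-\rho(\beta)B(0)}$. This proves (b) and the formula. Clearly, (b) implies (c).

Assume (c), and let $q_i=1-1/R_i$, so that $q_1<q_2$. Let $a_i$ and $p_i$ be the parameters of investor $i$ in Lemma 3.2. Replace $g_i$ by
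$$k_i(y)=g_i(a_i+y)/p_i=C_ie^{q_iy}.$$
This leaves the boundary unchanged and lets us take $a_i=0$ and $p_i=1$. By Remark 3.2, the two investors have the same boundary $B$ on $(0,\omega)$. Their indices are $\Gamma_i(t,z)=e^{q_i(z-B(t))}$, so Lemma 3.4 applies to both, with the same $\Delta_h$ and $N$.

*Step 1: The lifetime has a bounded hazard rate.* If $B(t)<\infty$, then Lemma 3.4(i) with $a=0$ reads
$$k_i(b(t))=\lim_{h\downarrow0}h^{-1}\,\mathbb E_t\bigl[1-e^{-q_i\Delta_h}\bigr].$$
For $u\in[0,\infty]$, we have $1-e^{-q_1u}\le1-e^{-q_2u}\le(q_2/q_1)(1-e^{-q_1u})$. Therefore, $b(t)$ lies in the compact interval
$$[y_*,y^*]=\{y:\ k_1(y)\le k_2(y)\le(q_2/q_1)k_1(y)\}.$$
By Remark 3.1, every $t\in(0,\omega)$ is a limit from the right of points at which $B$ is finite. Lower semicontinuity then gives $B(t)\le y^*+\log S(t)$. Hence, $B$ is finite and $b\in[y_*,y^*]$ on all of $(0,\omega)$.

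The value for the second investor at $(t,B(t))$ is zero. Testing it with a constant time $h>0$, and using $\mathbb E\,e^{q_2\eta_s}\le1$, gives
$$S(t)-S(t+h)\le k_2(y^*)\,S(t)\,h .$$
Thus, $S$ is Lipschitz on $[0,\infty)$, with $-S'\le k_2(y^*)S$. It follows that $\omega=\infty$ and that $S(t)=\exp(-\int_0^t\lambda)$ with $\lambda$ bounded.

*Step 2: The hazard rate is a decreasing function of the boundary.* By (3.3) with $a=0$,
$$k_i(b(t))=\lambda(t)+q_iN(t),\qquad i=1,2,$$
for almost every $t$. Eliminating $N$ gives $\lambda(t)=\Lambda(b(t))$, in which
$$\Lambda=\frac{q_2k_1-q_1k_2}{q_2-q_1},\qquad -\Lambda'=\frac{q_1q_2(k_2-k_1)}{q_2-q_1}.$$
On $[y_*,y^*]$, we have $\Lambda\ge0$ and $0\le k_2-k_1\le(1-q_1/q_2)k_2$. Therefore,
$$0\le-\Lambda'\le q_1k_2=\frac{q_1}{q_2}\,k_2'\qquad\text{on }[y_*,y^*]. \tag{3.6}$$

*Step 3: The boundary is flat.* Let $\underline b$ and $\overline b$ be the infimum and supremum of $b$ over $(0,\infty)$. By Step 2, $\Lambda(\overline b)\le\lambda\le\Lambda(\underline b)$ almost everywhere. Lemma 3.5, applied to the second investor, gives
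$$k_2(\overline b)\le K(\Lambda(\underline b)),\qquad k_2(\underline b)\ge K(\Lambda(\overline b)).$$
Subtract these inequalities, use the fact that $\rho(\cdot)$ is decreasing, and then use (3.6):
$$k_2(\overline b)-k_2(\underline b)\le\Lambda(\underline b)-\Lambda(\overline b)\le\frac{q_1}{q_2}\bigl(k_2(\overline b)-k_2(\underline b)\bigr).$$
Since $q_1<q_2$, we conclude that $\underline b=\overline b$. Thus, $\lambda$ is almost everywhere equal to a constant, which is positive because $\tau_d<\infty$. This is (a). $\square$

We now fix the utility function and let wealth vary.

**Theorem 3.2.** *Fix $\varphi\in(0,1)$ and $U\in\mathcal U$. Suppose that $\tau_d$ is not exponential and has a density that is continuous on $(0,\omega)$. If $U$ is a power utility, then the optimal time of ruin is the same for all $x>0$. Otherwise, there are two levels of wealth whose optimal times of ruin have different distributions.*

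*Proof.* For a power utility, $J_a=e^{qa}J_0$, so $T_a=T_0$ for all $a$.

Conversely, suppose that all the $T_a$ have the same distribution. By Remark 3.2, they equal a single time $T$ and share a boundary $B$. Then, $\Gamma(t,a+B(t))=p(a)$ for all $a$ when $B(t)<\infty$, and $\Gamma(t,\cdot)=0$ when $B(t)=\infty$. Thus, Lemma 3.4 applies with $\ell=p(\cdot)$.

We claim that $b$ is bounded on each $[t_1,t_2]\subset(0,\omega)$. It is bounded below because $B$ is lower semicontinuous. For the upper bound, choose $h>0$ with $t_2+h<\omega$, and let $\zeta=h\wedge\inf\{s:|\eta_s|=1\}$. For $t\in[t_1,t_2]$ and any $\tau$, the continuity of the density and Itô's formula give
$$\mathbb E[S(t)-S(t+\tau)]\le C\,\mathbb E[\tau\wedge h]\le C\bigl(\mathbb E[\tau\wedge\zeta]+h\,\mathbb E\,\eta^2_{\tau\wedge\zeta}\bigr)\le C'\,\mathbb E[\tau\wedge\zeta],$$
with constants that do not depend on $t$ or $\tau$. On the other hand,
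$$\mathbb E\int_0^\tau f(t+s,\eta_s)\,ds\ge f(t_2+h,-1)\,\mathbb E[\tau\wedge\zeta].$$
Hence, $\Gamma(t,0)$ is bounded away from zero on $[t_1,t_2]$, and the claim follows from (2.1).

If $L$ and $\ell=L'$ are linearly dependent, then $L$ is an exponential function. By (3.3), so is $G$, and $U$ is a power utility.

Assume, then, that $L$ and $\ell$ span a two-dimensional space $V$. By (3.3), outside a null set of times, $G(\cdot+b(t))$ belongs to $V$, and the value of $b(t)$ determines $\lambda(t)$. The hazard rate is continuous and not constant, so it takes infinitely many values on any set of full measure in a suitable $[t_1,t_2]$. Hence, $b$ also takes infinitely many values there. By the claim, there are distinct numbers $b_n\to b_0$ with $G(\cdot+b_n)\in V$.

The space $V$ is closed under pointwise limits. Taylor's formula shows successively that $G(\cdot+b_0)$, $G'(\cdot+b_0)$, and $G''(\cdot+b_0)$ belong to $V$. Therefore, $G$ solves a non-trivial homogeneous linear differential equation with constant coefficients, of order at most two. A solution that is positive on all of $\mathbb R$ is either a single exponential or a sum of two distinct exponentials with positive coefficients. In the first case, $U$ is a power utility.

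In the second case, $g(y)=C_1e^{q_1y}+C_2e^{q_2y}$ with $C_1,C_2>0$ and $q_-\le q_1<q_2\le q_+$. Then,
$$J_a=e^{q_1a}J^{(1)}+e^{q_2a}J^{(2)},$$
in which $J^{(i)}$ is the functional $J_0$ of a power utility with risk aversion $1/(1-q_i)$. The time $T$ minimizes $J_a$ over $\mathcal T$ for every $a$. Letting $a\to-\infty$ and $a\to\infty$ shows that it minimizes both $J^{(1)}$ and $J^{(2)}$. By Theorem 3.1, the lifetime is exponential, contrary to our assumption. $\square$

*Remark 3.3.* If $R(c)$ has different limits at $0$ and $\infty$, then the second conclusion of Theorem 3.2 holds for every non-exponential lifetime. Indeed, as $a\to\pm\infty$, the ratio $g(a+y)/g(a)$ converges to two different exponentials, and it is dominated by $e^{q_-y}+e^{q_+y}$. The last paragraph of the proof then applies to $J_a/g(a)$. For general $U\in\mathcal U$, we have not removed the assumption of a continuous density.
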